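# When Geometry Forces a Stack: Context Free Languages in Conformal Dynamical Automata

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tabor (2000) proved that dynamical automata built from push and pop functions recognize exactly the context free languages. The present paper derives the stack instead of assuming it. Suppose an automaton computes on a compact subset of Euclidean space, its compartments are separated, and its functions are one-to-one and open on that set. If the functions are similarities, the automaton is equivalent to a pushdown automaton, whose initial stack may be infinite. The same holds for affine automata without saddles. It also holds for nonlinear conformal functions of class $C^{1+\alpha}$ on a set of Assouad dimension below $\alpha$, a threshold that is sharp for every $0<\alpha<1$. When the language is insensitive to small changes of the start state, these automata recognize exactly the context free languages.

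## 1. Introduction

Tabor (2000), following Moore (1998), showed how to keep a pushdown stack on a fractal. His main theorem identifies the languages of *pushdown dynamical automata* (PDDAs) with the context free languages. The stack is part of the definition of a PDDA: each state has a unique address, each function pushes, pops or switches, and each compartment is determined by the top symbol and the control state. Tabor noted that this misses context free machines even in his own two-parameter example, and he asked for an analysis that would find them all.

Later work has given further ways of putting stacks into networks (e.g., Korsky and Berwick, 2019; Stogin, Mali, and Giles, 2020). The converse question is when the geometry of an analog machine confines it to one stack. Noise confines bounded machines to regular languages (Casey, 1996; Maass and Orponen, 1998). Without noise, a single analog unit can go beyond the context free languages (Tabor, 2009; Šíma, 2020). I give conditions that yield exactly the context free class. They mention no addresses, push functions or pop functions, and they allow the branches of the fractal to overlap.

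The closest structural results that I know come from group theory. Muller and Schupp (1985) characterized the graphs of pushdown automata. Hughes (2009) and Farley (2014) studied local similarities of ultrametric spaces, taking as given a tree of balls and finite sets of maps between them. Bodart, D'Angeli, Perego, and Rodaro (2026) and Jaspars (2026) connect context-freeness with groups of prefix replacements. Here the symbolic structure and its finiteness both have to be extracted from the geometry. The role of openness is analogous to its role in Parry's (1966) theorem that a one-sided subshift has finite type exactly when its shift map is open.

The nonlinear argument adapts the method of Denjoy (1932) and Schwartz (1963), which bounds distortion by summing the sizes of distinct sets. Two of its features have precedents. Norton (1999) compared smoothness with dimension for a single circle map, and Funar and Neretin (2018) proved rigidity of diffeomorphisms on sparse Cantor sets.

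### 1.1. Overview

Section 2 gives motivating examples. Section 3 states the theorem and shows that it fails when its hypotheses are relaxed. Sections 4 and 5 apply it to networks and to Tabor's parameter space. The main proofs are in the Appendix.

## 2. Examples of Visible and Hidden Stacks

### 2.1. Example: Moore (1998) and Tabor (2000)

The following is a version of their constructions. Take a pushdown automaton (PDA) whose states are integers $q$ and whose stack symbols are $1,\dots,N$. Put
$$p_i(x)=\frac{x+2i}{2N+1},$$
and let $p_\sigma$ be the composite along a word $\sigma$. Let $Z$ be the closure of the set of points $p_\sigma(0)$. It is the disjoint union of the compact sets $\{0\},p_1(Z),\dots,p_N(Z)$. Hence each $p_\sigma(Z)$ is open in $Z$, and each $p_\sigma(0)$ is isolated.

Represent state $q$ with stack $\sigma$ by $p_\sigma(0)+2q$. A transition from $q$ to $q'$ that replaces $i$ by $\sigma$ becomes the similarity
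$$x\mapsto p_\sigma\big(p_i^{-1}(x-2q)\big)+2q'$$
on the compartment $p_i(Z)+2q$. The final region is the union of the sets $Z+2q$ with $q$ final. This machine recognizes the language of the PDA and is deterministic if the PDA is.

### 2.2. Example: Overlapping branches

Let $K$ consist of the decimals $0.a_1a_2\dots$ with $a_1\in\{0,1\}$ and all later digits in $\{0,1,2\}$. For $a,b\in\{0,1\}$ put
$$f_{ab}(x)=x/10+a/10+b/100.$$
Consider a machine that starts at $0$ and has eight input symbols. Four apply $f_{ab}$ anywhere, and four apply $f_{ab}^{-1}$ on $f_{ab}(K)$. Since $f_{01}\circ f_{00}=f_{00}\circ f_{10}$, this function system has no cascade point in Tabor's sense. Each branch $f_{ab}(K)$ is nevertheless open in $K$, which will be enough.

### 2.3. Example: Moore (1990)

Diagonal affine maps acting on copies of $Z\times Z$ can operate two stacks, and so recognize every recursively enumerable language. Such a machine can contract one direction while expanding the other. A general theorem must exclude this saddle behavior.

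## 3. The general case

**Def. 1** (after Tabor). A *dynamical automaton* $M$ has a metric space $X$, a finite partition of $X$ into *compartments*, a start state $x_0$, a final region $FR$, and finitely many *instructions* $(m,s,f)$. An instruction allows a state $x$ in compartment $m$ to become $f(x)$ on reading $s$, which is a symbol or the empty string $e$. The strings that can lead from $x$ into $FR$ form $L(M,x)$. The automaton is *deterministic* if instructions with the same compartment have different $s$, and a compartment with an $e$-instruction has no other.

**Def. 2.** A *carrier* for $M$ is a compact set $K\ni x_0$ with two properties.

(i) *Margin.* The sets $m\cap K$, $FR\cap K$ and $K\setminus FR$ are open in $K$.

(ii) *Openness.* For each instruction $(m,s,f)$, the function $f$ maps $m\cap K$ continuously and one-to-one onto an open subset of $K$.

All these sets are then *clopen*, that is, both closed and open in $K$.

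**Def. 3.** A *dissection* is made in two steps. First, for each instruction $(m,s,f)$, divide $m\cap K$ into finitely many *pieces*. The restrictions of $f$ to these pieces, and their inverses, are the *moves*. Second, divide $K$ into finitely many *cells*, so that $FR\cap K$, each $m\cap K$ and the domain of each move are unions of cells. The identity maps of the cells are the *tests*. On a carrier, pieces and cells must be clopen.

A *path* is a finite sequence of moves and tests. It is *legal* at $x$ if its composite, the *path map*, is defined at $x$. The paths legal at $x$ form a language $\Pi(x)$. A *region* is a nonempty set that is the domain of a path map. The empty path makes $K$ a region.

**Def. 4.** A dissection is *saddle-free* if for every $\varepsilon>0$ there is a $\delta>0$ with the following property. A path legal at points $x,y$ at distance at least $\varepsilon$ is legal at all points of $K$ within $\delta$ of $x$.

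A saddle violates this condition by holding two distant points together while separating two arbitrarily close ones.

A matrix is *conformal* if it is a positive multiple of an orthogonal matrix. A set $K$ has *Assouad dimension below* $\alpha$ if there are $0\le\beta<\alpha$ and $c\ge1$ such that, for $0<r\le R$, each subset of diameter at most $R$ contains at most $c(R/r)^\beta$ points pairwise at least $r$ apart.

**Def. 5.** An automaton with a carrier $K\subset\mathbb R^d$ is *tame* if one of the following holds.

(A) Each instruction's function agrees on $m\cap K$ with a similarity.

(B) Each agrees there with an invertible affine map, and some dissection is saddle-free.

(C) For some $0<\alpha\le1$, $K$ has Assouad dimension below $\alpha$. Each function agrees on $m\cap K$ with a map, defined on a neighborhood, whose derivative is $\alpha$-Hölder and is conformal at the points of $m\cap K$.

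On the line, conformality just means that the derivative is nonzero.

**Def. 6.** An *embedding* of a region $D$ in a region $D'$ is a path map with domain exactly $D$ and range inside $D'$. It is an *isomorphism* if it is onto, and *proper* otherwise. Two embeddings are *equivalent* if they give the same image to every region contained in $D$. A region is *split* if it meets more than one cell.

The first lemma uses no topology. It applies to any set $K$ such that each instruction maps $m\cap K$ one-to-one into $K$.

**Lemma 1.** Suppose a dissection satisfies two conditions:

(F) only finitely many regions are split;

(R) each region has only finitely many inequivalent isomorphisms onto itself.

Then there is a PDA, deterministic if $M$ is, and each $x\in K$ has one or more finite or infinite *addresses*, such that the PDA accepts $L(M,x)$ when started with any address of $x$ on its stack. If some address of $x$ is finite or eventually periodic, then $L(M,x)$ and $\Pi(x)$ are context free.

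*Proof:* See Appendix.

This already contains Tabor's result that PDDA languages are context free. Let $K$ be the union of his cascades. Let a piece specify the cascade and the top symbol, and let a cell specify the cascade and the top two symbols (or the whole stack, if shorter). Every region other than $K$ is then a single point or consists of all points in one cascade with a given prefix. Path maps replace prefixes, so (F) and (R) hold.

The next lemma obtains the two conditions from geometry.

**Lemma 2.** Every tame automaton has a dissection that satisfies (F) and (R) and has, for each $\varepsilon>0$, only finitely many regions of diameter at least $\varepsilon$.

*Proof:* See Appendix.

Call $x$ a *sink* if some path map $g$ fixes $x$ and maps a neighborhood $U$ of $x$ in $K$ into itself, with $\operatorname{diam}g^n(U)\to0$. Call the start state *stable* if $L(M,x)=L(M,x_0)$ for all $x\in K$ near $x_0$. An isolated start state is always stable.

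**Theorem 1.** The languages of tame dynamical automata with stable start states are exactly the context free languages. The deterministic ones give exactly the deterministic context free languages.

Moreover, let $M$ be any tame automaton, dissected as in Lemma 2.

(i) One PDA accepts $L(M,x)$ for every $x\in K$, when started on an address of $x$.

(ii) The following are equivalent:

- (a) $x$ has a finite or eventually periodic address;
- (b) $\Pi(x)$ is context free;
- (c) $\Pi$ is constant near $x$, or $x$ is a sink.

(iii) The points described in (ii) are dense in $K$, and $L(M,x)$ is context free at each of them.

*Proof:* See Appendix.

The machine of Example 2.2 satisfies (A) and starts at a sink, so its language is context free. Example 2.3 shows that the saddle condition in (B) is needed. The following examples treat the other hypotheses.

### 3.1. Example: The carrier conditions

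*Compactness.* Let $a,b,c,d$ translate $\mathbb Z^2$ right, up, left and down, with the origin as start state and final region. The accepted strings in $a^*b^*c^*d^*$ are $a^ib^jc^id^j$, so the language is not context free.

*Margin.* Let a single symbol rotate a circle by an irrational fraction of a turn, and let $FR$ be a semicircle. From any start state, every infinite arithmetic progression contains both accepted and rejected lengths. The language is unary and not regular, hence not context free.

*Openness.* On the middle-thirds Cantor set, let the symbol 0 apply $3x$ to the left half and the symbol 1 apply $3x-2$ to the right half. Make all states final. Add an isolated start state and an $e$-instruction translating it to a chosen point of the Cantor set. Only this instruction violates openness. The language consists of the prefixes of an arbitrary infinite binary sequence.

### 3.2. Example: Denjoy (1932)

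For every $0<\alpha<1$, case (C) fails at dimension exactly $\alpha$. Take the rotation of $\mathbb R/\mathbb Z$ by the golden mean $\phi$. Replace each point $n\phi$, $n\in\mathbb Z$, by an interval of length $\ell_n=(|n|+n_0)^{-1/\alpha}$, with $n_0$ large, and give the rest of the circle length zero. Let $K$ be the complement of the interiors of these intervals.

Map the $n$th interval onto the next with derivative $1+(\ell_{n+1}/\ell_n-1)\psi$, where $\psi$ is a fixed smooth bump of mean 1 rescaled to that interval. Since $|\ell_{n+1}/\ell_n-1|=O(\ell_n^\alpha)$, this extends to a diffeomorphism whose derivative is $\alpha$-Hölder and equals 1 on $K$. Cutting inside an inserted interval places $K$ on the line.

The points $n\phi$ with $|n|\le N$ divide the original circle into arcs of length comparable to $1/N$. Thus an arc of length $t$ receives an interval of length at least a constant times $t^{1/\alpha}$. Also, the indices of the orbit points in the arc differ by at least a constant times $1/t$. So the intervals it receives, with one exception, have total length $O(t^{1/\alpha})$. It follows that Lebesgue measure on the original circle, transferred to $K$, gives mass comparable to $r^\alpha$ to every small ball of radius $r$ centered in $K$. Hence $K$ has Assouad dimension $\alpha$.

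Let one symbol apply the diffeomorphism, and let $FR$ be the part of $K$ between two inserted intervals. Then $K$ is a carrier. As with the rotation in Example 3.1, no start state gives a context free language.

### 3.3. Example: The onset of chaos

One critical point also defeats (C). Lanford (1982) established an even analytic unimodal map $g$ with $g(g(\lambda x))=\lambda g(x)$, where $\lambda\approx-0.4$. The closure $K$ of the orbit of its critical point 0 is a Cantor set of bounded geometry, and $n\mapsto g^n(0)$ extends to a homeomorphism from the 2-adic integers onto $K$ (de Melo and van Strien, 1993, Chapters III and VI). Such a set is porous, so its Assouad dimension is below 1 (Luukkainen, 1998).

In 2-adic terms, $g$ adds one and $x\mapsto\lambda x$ doubles. Let $b$ apply $g$, let $c$ apply $x/\lambda$ on $\lambda K$, and make all states final. Then $K$ is a carrier and 0 is a sink. But $b^kc^n$ is accepted from 0 exactly when $2^n$ divides $k$. Pumping $b^{2^n}c^n$ shows that the language is not context free.

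## 4. Application to Connectionist Networks

Tabor's networks combine threshold units with gated updates $\mathbf z\leftarrow q\mathbf z+\mathbf r$. If activations are bounded, the finitely many threshold patterns can be represented by disjoint translates of the analog state space. For nonzero scalars $q$, the updates are similarities. Any such network with a carrier is therefore tame, however many analog units it has. A network with one sigmoid unit and nonzero gated self-weights is tame whenever it has a carrier of Assouad dimension below 1.

For reversible machines, the hypotheses can be stated in terms of the reachable states alone.

**Corollary.** Let the functions of $M$ be similarities of $\mathbb R^d$, let $\{x_0\}$ be a compartment, and let $FR$ be a union of compartments. Suppose the reachable set is bounded, and its parts in different compartments are a positive distance apart. Suppose also that whenever $M$ can apply $f$ at a reachable $x$, it can apply $f^{-1}$ at $f(x)$. Then $M$ recognizes a context free language.

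*Proof.* Let $K$ be the closure of the reachable set. Assign each limit point to the compartment from which it is approached, which changes no computation from $x_0$. Let $K_f$ be the closure of the set of reachable states at which $f$ can be applied. It is clopen in $K$, and $f(K_f)=K_{f^{-1}}$. Hence $K$ is a carrier in which $x_0$ is isolated. ∎

## 5. The parameter space revisited

Tabor's parenthesis matcher multiplies its first coordinate by $m_L$ on reading $l$ and by $m_R$ on reading $r$. Its second coordinate records whether an $r$ has occurred. For $0<m_L<1<m_R$ it recognizes $l^nr^{\lceil qn\rceil}$, where $q=-\log m_L/\log m_R$. He showed that this language is not context free for irrational $q$, and observed that his cascade analysis misses most rational values.

Add the unreachable points $(0,0)$ and $(0,1)$ to their adjacent compartments. If $q=a/b$, write $m_L=\lambda^a$ and $m_R=\lambda^{-b}$. Then
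$$\big(\{0\}\cup\{\lambda^j:j\ge0\}\big)\times\{0\}\ \cup\ \big(\{0\}\cup\{\lambda^j:j>-b\}\big)\times\{1\}$$
is a carrier. On each compartment the functions agree with similarities. For irrational $q$, Theorem 1 rules out a carrier, because the start state is a compartment and would be isolated. In this family, therefore, the machines with carriers are precisely the context free ones.

## 6. Conclusions

On a carrier, similarities can sustain one stack and no more. The same is true of saddle-free affine maps, and of conformal maps whose Hölder exponent exceeds the dimension of the carrier. The stack alphabet need not resemble the machine's list of functions. It is recovered from the ways in which computations succeed on one part of the space and fail on another.

### 6.1. Open questions

*Smooth maps of the line.* Example 3.2 requires $\alpha<1$. I have not determined whether the dimension hypothesis is needed for context-freeness with $C^2$ maps on the line.

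*Touching branches.* The branches of Tabor's Sierpinski triangle meet in the limit. PDDAs on such sets fall under Lemma 1 but need not have a carrier. A geometric criterion allowing finitely many contacts would be useful.

*Extraction.* The proof gives no algorithm for finding a carrier or computing the PDA from given weights.

## Appendix

I use the standard closure properties and the pumping lemma for context free languages (Hopcroft and Ullman, 1979).

### Proof of Lemma 1

Path maps are closed under composition and inversion. A path followed by its inverse gives the identity on its domain. Hence nonempty intersections of regions are regions, as are nonempty images of regions under path maps. The restriction of a path map to a region is a path map. Equivalence of embeddings respects composition, and equivalent isomorphisms have equivalent inverses. By (R), there are finitely many inequivalent isomorphisms between any two given regions.

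*Part i. The stack alphabet.* A *type* is $K$ or a nonempty set $D\cap\operatorname{dom}u$, where $D$ is a split region and $u$ is a move or test. By (F) there are finitely many types.

A *child* of a region $Y$ is a nonempty proper subset of the form $h^{-1}(D\cap\operatorname{dom}u)$, where $h:Y\to D$ is an isomorphism and $u$ is a move or test. Here $D$ must be split, since $\operatorname{dom}u$ is a union of cells. So each region has finitely many children, and each child is isomorphic to a type. Isomorphisms carry children to children.

Consider all embeddings $Y'\to Y$ between types whose range is a child of $Y$. Let $\Gamma$ contain one from each equivalence class, labeled with its *source* $Y'$ and *target* $Y$. This set is finite. A word $w_1\dots w_n$ over $\Gamma$ is *composable* if the source of each letter is the target of the next. It then denotes $w_1\circ\dots\circ w_n$.

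*Part ii. Every proper embedding $g:Y'\to Y$ between types is equivalent to a nonempty composable word with the same source and target.*

Let the range of $g$ be the domain of the path $u_1\dots u_n$. Put $B_t=Y\cap\operatorname{dom}(u_1\dots u_t)$. If $B_t\ne B_{t-1}$, then $B_t$ is a child of $B_{t-1}$: take $h$ to be the map of $u_1\dots u_{t-1}$ restricted to $B_{t-1}$. So the range of $g$ is reached from $Y$ by a chain of $j\ge1$ children.

If $j=1$, then $g$ is equivalent to a letter. Otherwise choose $w\in\Gamma$ with target $Y$ whose range is the first child in the chain. The range of $w^{-1}g$ is reached from the source of $w$ by $j-1$ children, and induction applies.

*Part iii. Addresses.* For a composable word $\tau$ with target $K$, write $[\tau]$ for its range. The empty word denotes the identity on $K$. Call a region *minimal* if it has no proper subregion.

An *address* of $x$ is a composable sequence with target $K$ such that $x\in[\tau]$ for every finite prefix $\tau$. It must be infinite, or else finite with minimal source.

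A nonminimal type has a child, by the chain argument of Part ii. It is therefore isomorphic to a split region. Intersecting that region with the cells shows that the type is covered by its children. Hence every point has an address, obtained by choosing letters one at a time.

*Part iv. The PDA.* If $K$ is minimal, it is a single cell, all addresses are empty, and one control state suffices. Assume otherwise. Let $k$ be one more than the number of split regions. The *top* of an address is its first $k$ letters, or the whole address if it is shorter.

For each top $\tau$, the set $[\tau]$ lies in one cell. If $\tau$ is shorter than $k$, this holds because $[\tau]$ is minimal. If $\tau=w_1\dots w_k$, the $k$ regions
$$K\supsetneq[w_1]\supsetneq\dots\supsetneq[w_1\dots w_{k-1}]$$
cannot all be split, so the last is not.

Thus the top determines the compartment, membership in $FR$, and which moves and tests are legal. Let $u$ be a legal one. Then $u\circ\tau$ is a proper embedding in $K$. In the first case its range is minimal. In the second, $u$ is one-to-one on the strictly larger set $[w_1\dots w_{k-1}]$.

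By Part ii, choose a word $\tau'$ equivalent to $u\circ\tau$. Suppose $\tau\omega$ is an address of $x$. For every finite prefix $\nu$ of $\omega$, equivalence gives $[\tau'\nu]=u([\tau\nu])$. So $\tau'\omega$ is an address of $u(x)$.

The PDA keeps the top in its finite control. For each instruction $(m,s,f)$ with $[\tau]\subset m$, it reads $s$ and rewrites $\tau$ as $\tau'$, using the unique piece of that instruction that contains $[\tau]$. It then pushes or pops until it again holds a top. It accepts when it holds a top with $[\tau]\subset FR$. Its computations correspond instruction by instruction to those of $M$, and it is deterministic if $M$ is. Using moves and tests as input symbols, and accepting at every top, gives a PDA for $\Pi(x)$.

Finally, an ordinary PDA can load a finite address initially. For an address $\rho\sigma\sigma\dots$, it loads $\rho$ and supplies another copy of $\sigma$ whenever it reaches its bottom marker. This preserves determinism. ∎

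### Proof of Lemma 2

For any dissection, let $\gamma>0$ be smaller than the distance between any two cells. We may assume that $\Delta=\operatorname{diam}K$ is positive.

*Part i. A saddle-free dissection has finitely many large regions.* Let $D$ be a region of diameter at least $2\varepsilon$. Each $x\in D$ is at distance at least $\varepsilon$ from some $y\in D$. So $D$ contains the $\delta$-neighborhood in $K$ of each of its points. Fix a finite cover of $K$ by subsets of diameter less than $\delta$. Then $D$ is a union of members of this cover, which leaves finitely many possibilities.

Split regions have diameter greater than $\gamma$, so (F) follows. It remains to find, in each case, a saddle-free dissection satisfying (R).

*Part ii. Cases (A) and (B).* In case (A), take any dissection. Suppose a path is legal at $x$ and $y$, with $|x-y|\ge\varepsilon$. Each initial segment acts as a similarity of ratio at most $\Delta/\varepsilon$. Let $z\in K$ satisfy $|z-x|<\gamma\varepsilon/\Delta$. By induction along the path, the images of $z$ and $x$ always lie in the same cell, so the path is legal at $z$. The dissection is saddle-free. In case (B), such a dissection is given.

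In both cases path maps are affine. Let $D$ be a region, and let $G$ be the group of affine bijections of its affine hull that map $D$ onto itself. This group is bounded, because its members are determined by their values on an affine basis in $D$. A limit of its members still maps the compact set $D$ onto itself, and is therefore invertible on the hull. So $G$ is a compact Lie group and has finitely many components.

The identity component has connected orbits, so it preserves every clopen subset of $D$. Regions are clopen. Hence isomorphisms in the same component of $G$ are equivalent, which proves (R).

*Part iii. Case (C).* The idea is to shorten a path, without changing its effect, until its total distortion is small.

**Step 1: chains.** An *$r$-chain* is a sequence in $K$ with consecutive distances at most $r$. A finite $r$-chain of diameter $R\ge r$ contains at least $R/(2r)$ points pairwise at least $r$ apart. To find them, measure distance from one end of a diameter and choose a point in each band $[2jr,(2j+1)r]$ with $2jr\le R$. Thus $R/(2r)\le c(R/r)^\beta$. Every $r$-chain therefore has diameter at most $\Lambda r$, where $\Lambda=(2c)^{1/(1-\beta)}$.

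**Step 2: rigidity.** *If $G$ maps a compact set $S\subset K$ into itself, and $G-\mathrm{id}$ has Lipschitz constant $\mu<1/\Lambda$, then $G=\mathrm{id}$.*

Let $S'$ be the closure of a forward orbit, with diameter $R$, and put $V=G-\mathrm{id}$. If $|V(p)|>\mu R$ for some $p\in S'$, then $\langle V(q),V(p)\rangle>0$ for all $q\in S'$. This is impossible at a point $q$ maximizing $\langle q,V(p)\rangle$ on $S'$. So the orbit is a $\mu R$-chain. Hence $R\le\Lambda\mu R$, and $R=0$.

**Step 3: clusters.** For a compact set $S\subset K$ with more than one point, put
$$\iota(S)=\min\{1,\ \operatorname{dist}(S,K\setminus S)/\operatorname{diam}S\}.$$
Call $S$ a *cluster* if $\iota(S)\ge1/(2\Lambda)$.

Choose a maximal set of points of $K$ pairwise at least $r/(2\Lambda)$ apart. A cluster with diameter in $(r,2r]$ is determined by which of these points it contains. There are $O(r^{-\beta})$ such points, and $O(1)$ of them lie within $2r$ of any given one. So there are $O(r^{-\beta})$ such clusters. Summing over dyadic scales gives
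$$T(r):=\sum_{\text{clusters }S,\ \operatorname{diam}S\le r}(\operatorname{diam}S)^\alpha=O(r^{\alpha-\beta}),$$
which tends to 0 with $r$.

**Step 4: one-step distortion.** Say that a map $H$ is *$\theta$-close* to a conformal matrix $A$ on $S$ if
$$|H(y)-H(z)-A(y-z)|\le\theta\,|A(y-z)|\qquad(y,z\in S).$$
Conformal matrices scale all lengths equally. So under composition the matrices multiply, and so do the factors $1+\theta$.

We also need the following observation. Suppose $\theta\le1/3$, and $H$ maps a compact set with more than one point onto itself and is $\theta$-close to $aO$, with $O$ orthogonal. Comparing diameters gives $a(1-\theta)\le1\le a(1+\theta)$. Hence
$$H-O\text{ is }4\theta\text{-Lipschitz, and }H^{-1}\text{ is }2\text{-Lipschitz.}\tag{1}$$

The *coarse maps* are the instruction functions restricted to their sets $m\cap K$, their inverses, and the identity of $K$. Their domains are clopen. By the inverse function theorem, the inverses also extend locally to maps with $\alpha$-Hölder derivative, conformal at the points of their domains.

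By compactness there is a constant $C$ with the following properties. If a sufficiently small compact set $S\subset K$ with more than one point contains a point $b$ of the domain of a coarse map $v$, then $v$ is defined on all of $S$, and
$$v\text{ is }C(\operatorname{diam}S)^\alpha\text{-close to }v'(b)\text{ on }S,\tag{2}$$
$$\iota(vS)\ge\exp\big(-C(\operatorname{diam}S)^\alpha\big)\,\iota(S).\tag{3}$$
Statement (2) is Taylor's estimate. For (3), take any $z\in K\setminus vS$ within $\operatorname{diam}vS$ of $vS$. The set $vS\cup\{z\}$ has diameter $O(\operatorname{diam}S)$, and $v^{-1}(z)\in K\setminus S$. Applying (2) to $v^{-1}$ on this set, and enlarging $C$, gives (3).

**Step 5: erasing loops.** Put $\theta=1/(20\Lambda)$. Divide the orthogonal group into $J$ classes of diameter less than $\theta$ in operator norm. Choose $\eta>0$ so small that Step 4 applies to sets of diameter at most $2\Lambda\eta$, and
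$$\exp\big(CJ\,T(2\Lambda\eta)\big)\le1+\theta.\tag{4}$$
Take a dissection in which every cell and the domain of every move has diameter less than $\eta$.

Let a nonempty path $u_1\dots u_n$ be legal at distinct points $x,y$, and put $r=|x-y|<\eta$. Let $v_t$ be the coarse map that extends $u_t$. Let $S_0$ be the set of points joined to $x$ by $r$-chains. It is clopen, contains all points of $K$ at distance at most $r$ from $x$, has diameter at most $\Lambda r$, and satisfies $\iota(S_0)\ge1/\Lambda$.

*Claim. Each $v_t\circ\dots\circ v_1$ is defined on $S_0$ and is $\theta$-close there to a conformal matrix.*

A sequence of coarse maps applied to $S_0$ produces sets $S_0,\dots,S_j$. Multiplying its derivatives along the orbit of $x$ produces conformal matrices $A_0=I,A_1,\dots,A_j$. Label stage $i$ by the pair consisting of $S_i$ and the class of $A_i/\|A_i\|$. Call the sequence *reduced* if its labels are distinct and each $S_i$ is a cluster of diameter at most $2\Lambda\eta$. For a reduced sequence,
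$$\sum_{i=0}^{j}(\operatorname{diam}S_i)^\alpha\le J\,T(2\Lambda\eta).\tag{5}$$

We show by induction that $v_t\circ\dots\circ v_1$ agrees on $S_0$ with the composite of a reduced sequence. For $t=0$, take the empty sequence. Given a reduced sequence for $t-1$, ending at $S_j$, append $v_t$. This map is defined at the image of $x$, hence on $S_j$.

By (2), (4) and (5), every consecutive block of the lengthened sequence is $\theta$-close to the product of its derivatives. By (3), (4) and (5), $\iota(S_{j+1})\ge1/((1+\theta)\Lambda)$. The images of $x$ and $y$ are less than $\eta$ apart, so
$$\operatorname{diam}S_{j+1}\le\frac{1+\theta}{1-\theta}\,\Lambda\eta\le2\Lambda\eta.$$

If the new label has not occurred before, the lengthened sequence is reduced. Otherwise it equals the label of some stage $i$. The block after stage $i$ then maps $S_i$ onto itself and is $\theta$-close to a matrix $aO$ with $\|O-I\|<\theta$. By (1), this block differs from the identity by a $5\theta$-Lipschitz map. By Step 2 it is the identity on $S_i$. Deleting it leaves a reduced sequence with the same effect on $S_0$. This completes the induction and proves the Claim.

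**Step 6: conclusion.** Suppose $|x-y|\ge\varepsilon$. By the Claim, each $v_t\circ\dots\circ v_1$ has Lipschitz constant at most $2\eta/\varepsilon$ on $S_0$. If $z\in K$ and $|z-x|<\min\{\varepsilon,\gamma\varepsilon/(2\eta)\}$, the images of $z$ and $x$ lie in the same cell at every stage. So the path is legal at $z$, and the dissection is saddle-free.

Now let $D$ be a region with more than one point. Choose $x,y\in D$ realizing its diameter, so that $D\subset S_0$. By the Claim, every isomorphism of $D$ onto itself is $\theta$-close to a conformal matrix. Suppose the orthogonal parts for two such isomorphisms $G,G'$ lie in the same class. By (1), $G'-G$ is $9\theta$-Lipschitz, so $G'G^{-1}-\mathrm{id}$ is $18\theta$-Lipschitz. Step 2 gives $G'=G$. There are thus at most $J$ such isomorphisms, which proves (R). ∎

### Proof of Theorem 1

Statement (i) follows from Lemmas 1 and 2. For an infinite address $w_1w_2\dots$ of $x$, put $D_n=[w_1\dots w_n]$. These regions decrease strictly, so by Lemma 2 their diameters tend to zero. They form a neighborhood basis at $x$.

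*(a) implies (b).* This is part of Lemma 1.

*(b) implies (a).* We may assume that $x$ has an infinite address. For each $w\in\Gamma$, fix a path $h(w)$ whose map is $w^{-1}$, and extend $h$ to a homomorphism of words. Let $W$ be the set of composable words $\tau$ with target $K$ and $x\in[\tau]$. It is the intersection of $h^{-1}(\Pi(x))$ with a regular language, so it is context free. It is also infinite and closed under prefixes. The pumping lemma therefore gives words $\rho$ and $\sigma\ne e$ with $\rho\sigma^n\in W$ for all $n$. Then $\rho\sigma\sigma\dots$ is an address of $x$.

*(a) implies (c).* A finite address places $x$ in a minimal region. Each path is legal on all of that region or on none of it, so $\Pi$ is constant near $x$. For an address $\rho\sigma\sigma\dots$, put $g=\rho\sigma\rho^{-1}$ and $U=[\rho]$. The sets $g^n(U)=[\rho\sigma^n]$ shrink to $x$, so $x$ is a sink.

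*(c) implies (a).* Again assume that $x$ has an infinite address. Since $D_{n+1}$ is a proper subregion of $D_n$, the function $\Pi$ is not constant on any $D_n$. So $x$ is a sink, with some $g$ and $U$.

Choose $n$ with $D_n\subset U$, and then $j\ge1$ with $g^j(U)\subset D_{n+1}$. Put $\rho=w_1\dots w_n$. The map $\rho^{-1}g^j\rho$ is a proper embedding of the source of $\rho$ in itself. By Part ii of the proof of Lemma 1, it is equivalent to a nonempty word $\sigma$. Then $[\rho\sigma^i]=g^{ji}(D_n)$ contains $x$ for all $i$, so $\rho\sigma\sigma\dots$ is an address of $x$.

*Statement (iii).* For each nonminimal type, fix one letter having that type as its target. Extending a prefix $w_1\dots w_n$ by these letters gives a finite or eventually periodic sequence. By compactness, this sequence is an address of some point of $D_n$. So every point with an infinite address is a limit of points satisfying (a). Every other point satisfies (a) itself. Lemma 1 gives context-freeness at these points.

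*The language classes.* If $x_0$ is stable, (iii) supplies a point $x$ satisfying (a) with $L(M,x)=L(M,x_0)$. This language is context free, and deterministic context free if $M$ is deterministic. Conversely, Example 2.1 turns any PDA into an automaton satisfying (A), with carrier $\bigcup_q(Z+2q)$ and an isolated start state, and it preserves determinism. ∎
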